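\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmar}{\hat{T}_{\mathrm{mix}}}
\newcommand{\Tmf}{T^{\mathrm{mf}}}

\title{A Short Analysis of the Careless Coupon Collector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The careless collector of Cruciani and Dudeja draws one of $n$ coupon types uniformly in every round, and then loses each type held independently with probability $p<1$.
We show, by a one-paragraph counting argument, that the expected time to go from the empty collection to the full one is exactly
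\[
\sum_{k=1}^n\frac{n}{k(1-p)^k}\prod_{j=1}^{k-1}\Big(1+\frac nj\big((1-p)^{-j}-1\big)\Big).
\]
The formula replaces their $O(n^2)$ algorithm by $O(n)$ arithmetic operations, and it gives the asymptotics for every $p=p(n)\in(0,1)$.
Cruciani and Dudeja derived five regimes under an independence assumption. Three of them need correction for the actual process, and we prove the corrected statements.
For fixed $p$ we recover the mean and the limit law found by Long, with no stationary distribution or mixing estimate.
Finally, we derive the metastability bounds of Cruciani and Dudeja, with better constants, from Bernoulli's inequality in place of negative association.
\end{abstract}

\section{Introduction}

A collector who draws uniformly from $n$ coupon types needs $nH_n=\sum_{k=1}^n n/k$ draws on average to see them all. The textbook proof is short because the collection never shrinks.
Cruciani and Dudeja~\cite{CD} introduced the Careless Coupon Collector's Problem (CCCP), in which coupons are also lost, as a model for crawlers, caches and monitored networks whose information goes stale.
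In this paper we show that the careless problem has a solution almost as short as the classical one.

\paragraph*{Formal definition of CCCP}
Let $n\ge1$ and $0\le p<1$, and write $r:=1-p$ and $[n]:=\{1,\dots,n\}$.
The collection starts from $S_0=\emptyset$ and evolves by
\[
S_{t+1}=(S_t\cup\{C_t\})\setminus D_t .
\]
Here $C_t$ is uniform on $[n]$, the loss set $D_t$ contains each element of $[n]$ with probability $p$, and all these choices are independent.
The \emph{hitting time} $T=T_{n,p}$ is the least $t$ with $S_t=[n]$.
In asymptotic statements $n\to\infty$, the parameter $p$ may depend on $n$, and $x\sim y$ means $x/y\to1$.

\paragraph*{Behavior of the dynamics}
The analysis in~\cite{CD} has three main conclusions.
First, for $p=O(1/n)$ the fraction of types held stays near $q_*:=r/(r+np)$ for exponentially many rounds.
Second, $\E[T]$ can be computed in time $O(n^2)$.
Third, $\E[T]$ passes through the five regimes in the middle column of Table~\ref{tab}.

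The third conclusion is derived under a mean-field independence assumption which, as its authors point out, the process does not satisfy.
Read as a statement about CCCP itself it is false in the first, fourth and fifth rows, so it cannot be proved in that form. For fixed $p$, the failure was discovered by Long~\cite{Long}.
We therefore prove the mean-field estimate under its assumption, and also determine the true behavior in all five regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\hline
Loss probability & Prediction in~\cite{CD} & $\E[T]$ (Corollary~\ref{cor:regimes})\\
\hline
$p=o(\frac{\ln n}{n^2})$ & $\Theta(n\ln n)$ & $\sim n\ln n+(e^{n^2p}-1)/(np)$\\
$p=c\frac{\ln n}{n^2}$ & $n^{\Theta(c)}$ & $\sim n^{1+c}/(c\ln n)$\\
$p=\omega(\frac{\ln n}{n^2})$, $p=o(\frac1n)$ & $e^{\Theta(n^2p)}$ & $e^{(1+o(1))n^2p}$\\
$p=\frac cn$ & $\Theta((1+c)^n)$ & $\Theta(e^{nI(c)})$\\
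$p=\omega(\frac1n)$ & $\Theta\big((\frac{np}{1-p})^n\big)$ & $(1-p)^{-(1+o(1))n^2/2}$\\
\hline
\end{tabular}
\caption{The expected hitting time for $0<p<1$. Here $c>0$ is a constant and $I(c):=\int_0^1\ln\big(1+\frac{e^{cx}-1}{x}\big)\,dx$, which exceeds $\ln(1+c)$.}
\label{tab}
\end{table}

\paragraph*{Our contributions}
None of our proofs uses an earlier result on CCCP.
\begin{itemize}
\item \textbf{Metastability:} A one-step inequality bounds the generating function of $|S_t|$. It gives both metastability statements of~\cite{CD}, with better constants (Theorem~\ref{thm:meta}).
\item \textbf{Hitting time:} The main idea is to count the rounds before $T$ in which $k$ \emph{specified} types are held. The chain $|S_t|$ can fall by any amount in one round, but these counts satisfy a first-order recurrence in $k$.
\begin{itemize}
\item Unrolling the recurrence gives the \emph{exact formula}, and an algorithm with $O(n)$ arithmetic operations, for all $n\ge 1$ and $0\le p<1$ (Theorem~\ref{thm:exact}).
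\item The \emph{mean-field estimate} is a comparison with two geometric variables (Proposition~\ref{prop:mf}). Nothing else depends on it.
\item The formula and convexity give \emph{unconditional bounds} that imply those of~\cite{CD} for $n\ge3$ (Proposition~\ref{prop:bounds}). They also determine $\E[T]$ up to a factor $1+o(1)$, uniformly in $0<p<1$ (Theorem~\ref{thm:asym}).
\end{itemize}
\end{itemize}

\paragraph*{Future research directions}
Our recurrence has only $n$ steps because the types are symmetric. With unequal draw or loss probabilities, the same argument gives a triangular system indexed by subsets of $[n]$. It would be interesting to extract asymptotics from that system.

\subsection{Related work}

The model, the marginal recurrence of Section~\ref{sec:marginal} and the discovery of the metastable phase are due to Cruciani and Dudeja~\cite{CD}.
They prove concentration through negative association and the Chernoff bounds for negatively associated variables. They compute $\E[T]$ by Gaussian elimination on a Hessenberg matrix.

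The sharpest earlier result we know is due to Long~\cite{Long}. For fixed $p\in(0,1)$, he obtains the asymptotic formula~\eqref{eq:long} below and an exponential limit law. He also treats moment convergence, which we do not consider beyond the mean.
His proof~\cite[Sections 2 and 5]{Long} combines a general theorem on entries into rare sets with an analysis of the upper tail of the stationary distribution, a mixing estimate, and control of clustered entries.
The exact formula makes these steps unnecessary and lets $p$ vary with $n$.

Exact means are known for two neighboring models. Jockovi\'c and Todi\'c~\cite{JT} treat a collector with a reset button.
Attrill and Garoni~\cite[Theorem 3.9]{AG} treat the \emph{clumsy} collector, who can lose only the type just drawn. Using generating functions of languages they obtain the mean $\sum_{k=1}^n n/(kr^k)$, which is our formula with the products deleted.

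Our tools are classical. Counting visits before a stopping time is the occupation measure method; see Pitman~\cite{Pitman} and Aldous and Fill~\cite[Section 2.2]{AF}. Following the events $\{A\subseteq S_t\}$ is familiar from duality for particle systems~\cite{Liggett}. The passage from a generating function to tail bounds is Chernoff's method~\cite{Chernoff}.

\section{Preliminaries}

We record two elementary facts: the hitting time is integrable, and the marginals are explicit.

\subsection{An observation on CCCP}

\begin{observation}\label{obs:finite}
For $0\le p<1$ we have $\E[T]<\infty$.
\end{observation}
\begin{proof}
Split time into blocks of $n$ rounds. Independently, with probability $n^{-n}r^{n^2}>0$, each block draws $1,\dots,n$ in order and has only empty loss sets. Such a block ends with a full collection.
\end{proof}

\subsection{Marginal probabilities}\label{sec:marginal}

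Let $q_t:=\Pr(i\in S_t)$, which does not depend on $i$, and let $a:=r(1-1/n)$.
A type is held after a round if it was held before or was drawn, and then was not lost. Hence $q_0=0$ and
\begin{equation}\label{eq:q}
q_{t+1}=r\Big(q_t+\frac{1-q_t}{n}\Big)=aq_t+\frac rn,
\qquad\text{so}\qquad q_t=q_*(1-a^t).
\end{equation}
Thus $q_t$ increases to $q_*$. As in~\cite{CD}, the \emph{marginal mixing time} $\Tmar(\epsilon)$ is the least $t\ge0$ with $q_t\ge q_*-\epsilon$.

\section{Metastability}

We bound the generating function of $|S_t|$ by that of a Poisson variable with the same mean.

\begin{lemma}\label{lem:pgf}
For all $t\ge0$ and $x>-1$ we have $\E\big[(1+x)^{|S_t|}\big]\le e^{xnq_t}$.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being trivial.
Averaging over the losses, each type held after the draw contributes a factor $y:=1+rx>0$. So, by Bernoulli's inequality $1-ku\le(1-u)^k$ for $u\le1$,
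\begin{align*}
\E\big[(1+x)^{|S_{t+1}|}\ \big|\ |S_t|=k\big]
&=\frac kn\,y^k+\Big(1-\frac kn\Big)y^{k+1}
=y^{k+1}\Big(1-k\,\frac{y-1}{ny}\Big)\\
&\le y^{k+1}\Big(1-\frac{y-1}{ny}\Big)^k=y\,(1+ax)^k .
\end{align*}
Now use $y\le e^{rx}$ and the induction hypothesis at $ax$. This gives the bound $e^{rx+axnq_t}$, which equals $e^{xnq_{t+1}}$ by~\eqref{eq:q}.
\end{proof}

\begin{theorem}[Metastability]\label{thm:meta}
Let $0\le p<1$, $\delta\in(0,1)$, and let $W$ be a fixed set of $L$ rounds.
\begin{enumerate}
\item If $0<\epsilon\le\delta q_*$ and every $t\in W$ is at least $\Tmar(\epsilon)$, then
\[
\Pr\big(\exists t\in W:\ \big||S_t|-nq_*\big|>2\delta nq_*\big)\le2L\,e^{-\delta^2nq_*/2}.
\]
\item If $q_*\le\delta/6$, then $\Pr(\exists t\in W:\ |S_t|>\delta n)\le L\,e^{-\delta n/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By a union bound it suffices to treat one round $t$.
In part 1, put $\mu:=nq_*$, so that $(1-\delta)\mu\le nq_t\le\mu$. Markov's inequality and Lemma~\ref{lem:pgf} with $x=\pm\delta$ give
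\begin{align*}
\Pr\big(|S_t|>(1+2\delta)\mu\big)&\le e^{\delta\mu}(1+\delta)^{-(1+2\delta)\mu}\le e^{-\delta^2\mu/2},\\
\Pr\big(|S_t|<(1-2\delta)\mu\big)&\le e^{-\delta(1-\delta)\mu}(1-\delta)^{-(1-2\delta)\mu}\le e^{-\delta^2\mu/2}.
\end{align*}
The first line uses $\ln(1+\delta)\ge\frac{\delta}{1+\delta}$. The second is needed only for $\delta<1/2$, and uses $-\ln(1-\delta)\le\delta+\frac{\delta^2}{2(1-\delta)}$.
In part 2, take $x=1$ to get $\Pr(|S_t|>\delta n)\le e^{nq_*}2^{-\delta n}\le e^{-\delta n/2}$.
\end{proof}

Fix $\delta$. If $p=O(1/n)$ then $q_*=\Omega(1)$, so the bound in part 1 is $o(1)$ for some $L=e^{\Theta(n)}$. For $p=c/n$ the level $q_*$ tends to $1/(1+c)$.
If $p=\omega(1/n)$ then $q_*\to0$, so part 2 applies for all large $n$.
This proves~\cite[Propositions 15 and 16]{CD}, whose bounds are $2Le^{-\delta^2(1-\delta)nq_*/3}$ and $Le^{-\delta^2n/4}$.

\section{Hitting time}

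We prove the exact formula in Section~\ref{sec:exact}, treat the mean-field model in Section~\ref{sec:mf}, and read off the true regimes in Section~\ref{sec:asym}.

\subsection{Exact computation}\label{sec:exact}

For $1\le k\le n$ define
\[
f_k:=1+\frac nk\,(r^{-k}-1),\qquad \Pi_k:=f_1f_2\cdots f_k,\qquad \Pi_0:=1 .
\]

\begin{theorem}[Expected hitting time]\label{thm:exact}
For all $n\ge1$ and $0\le p<1$,
\begin{equation}\label{eq:exact}
\E[T]=\sum_{k=1}^n\frac{n}{k\,r^k}\,\Pi_{k-1}.
\end{equation}
In particular, $\E[T]$ can be computed with $O(n)$ arithmetic operations.
\end{theorem}
\begin{proof}
For a set $A$ of $k$ types, let
\[
N_k:=\E\Big[\sum_{t=0}^{T-1}\one\{A\subseteq S_t\}\Big].
\]
This is finite by Observation~\ref{obs:finite}, and depends only on $k$ by symmetry. Clearly $N_0=\E[T]$ and $N_n=0$.
Let $k\ge1$. Since $A\not\subseteq S_0$ and $A\subseteq S_T$, replacing $S_t$ by $S_{t+1}$ increases the sum by exactly one.
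On the other hand, $A\subseteq S_{t+1}$ if and only if $A\cap D_t=\emptyset$ and $A\setminus\{C_t\}\subseteq S_t$.
The pair $(C_t,D_t)$ is independent of $(S_0,\dots,S_t)$, which determines whether $t<T$. Therefore
\begin{equation}\label{eq:rec}
1+N_k=r^k\Big(\frac kn\,N_{k-1}+\Big(1-\frac kn\Big)N_k\Big),
\qquad\text{that is,}\qquad
N_{k-1}=\frac{n}{k\,r^k}+f_kN_k .
\end{equation}
Iterating from $N_n=0$ gives~\eqref{eq:exact}. Once the powers $r,\dots,r^n$ are tabulated, each step takes $O(1)$ operations.
\end{proof}

For $p=0$ every $f_k$ equals $1$, and~\eqref{eq:exact} is the classical $nH_n$.

\subsection{Mean-field analysis}\label{sec:mf}

The assumption of~\cite{CD} treats the events $\{i\in S_t\}$ as independent across both types and rounds.
It replaces $T$ by the time $\Tmf$ of the first success in independent trials $t=0,1,\dots$ with success probabilities $q_t^n$.

\begin{proposition}[Mean-field hitting time]\label{prop:mf}
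For $0\le p<1$ and $0<\epsilon<q_*$,
\[
q_*^{-n}\le\E[\Tmf]\le\Tmar(\epsilon)+(q_*-\epsilon)^{-n}.
\]
Moreover, $\E[\Tmf]=\Theta(n\ln n+q_*^{-n})$.
\end{proposition}
\begin{proof}
The success probability is $0$ at time $0$, at most $q_*^n$ at all times, and at least $(q_*-\epsilon)^n$ from time $\Tmar(\epsilon)$ on. Comparison with geometric variables gives both inequalities.

For $n\ge2$ and $\epsilon=q_*/n$, the upper bound is at most $\lceil n\ln n\rceil+4q_*^{-n}$ by~\eqref{eq:q}. It remains to show $\E[\Tmf]=\Omega(n\ln n)$.
If $p\ge1/n$, then $q_*^{-n}\ge2^n$. Otherwise $a\ge e^{-3/n}$, so $q_t^n\le e^{-na^t}\le e^{-\sqrt n}$ for all $t\le\frac16n\ln n$. With probability $1-o(1)$ all of these trials fail.
\end{proof}

This contains~\cite[Proposition 20]{CD}. Indeed, with $x=q_*^n$ and $\tau=\Tmar(\epsilon)$, the lower bound stated there is
\[
\tau(1-x\tau)+\frac{(1-x)^{\tau+1}}{x}\le\sum_{t\ge0}(1-x)^t=\frac1x .
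\]
The predictions in Table~\ref{tab} come from evaluating $q_*^{-n}=(1+np/r)^n$. In the five rows it equals, respectively,
\[
n^{o(1)},\qquad \Theta(n^c),\qquad e^{(1+o(1))n^2p},\qquad \Theta((1+c)^n),\qquad
\Big(\frac{np}r\Big)^n\Big(1+\frac r{np}\Big)^n .
\]
The last factor, which is dropped in~\cite{CD}, is $e^{o(n)}$ in the fifth regime and is bounded when $p=\Omega(1)$.

\subsection{Asymptotic bounds}\label{sec:asym}

We return to the actual process. Its mean is now an explicit sum, which we write as
\[
\E[T]=\sum_{k=1}^n\frac nk\,w_k,\qquad\text{where } w_k:=r^{-k}\Pi_{k-1}\text{ for }k\ge1\text{ and }w_0:=1 .
\]
Since $x\mapsto r^{-x}$ is convex,
\begin{equation}\label{eq:f}
1+np\le q_*^{-1}=f_1\le f_2\le\dots\le f_n=r^{-n}.
\end{equation}
In particular $w_n=\Pi_n$. We also see where the mean-field value $q_*^{-n}$ goes wrong: it is $\Pi_n$ with every factor replaced by the smallest one.

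The ratios $w_{k+1}/w_k$ are $1/r,f_1/r,\dots,f_{n-1}/r$, so they are at least $1$ and nondecreasing. Hence both $w_k$ and $\ln w_k$ are nondecreasing and convex in $k$. As $w_0=1$, it follows that
\begin{equation}\label{eq:convex}
\frac{w_k-1}{k}\quad\text{and}\quad\frac{\ln w_k}{k}\quad\text{are nondecreasing for }1\le k\le n.
\end{equation}
The first of these facts and $H_n\le1+\ln n$ give, for $1\le m\le n$,
\begin{equation}\label{eq:head}
\sum_{k=1}^m\frac nk\,w_k\le nH_m+n(w_m-1)\le n\ln n+nw_m .
\end{equation}

\begin{proposition}\label{prop:bounds}
For all $n\ge1$ and $0\le p<1$,
\[
q_*^{-n}\le\Pi_n\le\E[T]\le n\ln n+n\Pi_n\le n\ln n+nr^{-n^2}.
\]
\end{proposition}
\begin{proof}
The last term of the sum is $w_n=\Pi_n$. The rest is~\eqref{eq:head} with $m=n$, together with~\eqref{eq:f}.
\end{proof}

The unconditional bounds of~\cite{CD} are $\frac15q_*^{-n}\le\E[T]\le\Tmar(\epsilon)+y\,r^{-n^2\ln n}\,n\ln n$, where $\epsilon\in(0,1)$ and $y:=1/(q_*(1-\epsilon))$.
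The lower one is immediate. The upper one follows for $n\ge3$: we have $y\ge2-(q_*-\epsilon)$, and $\Tmar(\epsilon)\ge n(q_*-\epsilon)$ because $q_t\le t/n$. So their upper bound is at least
\[
\Tmar(\epsilon)+n\ln n+n(y-1)+n(r^{-n^2}-1)\ge n\ln n+nr^{-n^2}.
\]

The picture proposed in~\cite{CD}, a climbing time plus an escape time, becomes asymptotically exact with the following escape time.

\begin{theorem}[Climb and escape]\label{thm:asym}
Uniformly in $0<p<1$,
\[
\E[T]\sim n\ln n+M,\qquad\text{where}\quad M:=\frac{\Pi_n-1}{1-r^n}.
\]
\end{theorem}
\begin{proof}
Let $\theta_k:=(1-r^k)/(1-r^n)$. By concavity $\theta_k\ge k/n$ for $0\le k\le n$. Since $\Pi_k-\Pi_{k-1}=(1-r^k)\frac nkw_k$, telescoping gives
\begin{equation}\label{eq:M}
M=\sum_{k=1}^n\theta_k\,\frac nk\,w_k\ \ge\ \sum_{k=1}^nw_k .
\end{equation}
For the lower bound, $(1-\theta_k)w_k\ge(1-\theta_k)r^{-k}=\theta_{n-k}\ge1-k/n$. Hence $\E[T]-M\ge nH_n-n$.

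For the upper bound, fix $\eta\in(0,1/4)$, let $n$ be large, and put $d:=\lceil\eta n\rceil$ and $m:=n-2d$.
Using~\eqref{eq:head} for $k\le m$, and $\theta_k\ge m/n$ for $k>m$, we get
\[
\E[T]\le n\ln n+nw_m+\frac nm\,M .
\]
By~\eqref{eq:M} and~\eqref{eq:convex}, $M\ge d\,w_{m+d}\ge\eta n\,w_m^{1+\eta}$.
Put $X:=\ln n+M/n$, which tends to infinity uniformly in $p$. Then $w_m\le(X/\eta)^{1/(1+\eta)}=o(X)$, and so $\E[T]\le\big(\frac1{1-2\eta}+o(1)\big)nX$. Finally, let $\eta\to0$.
\end{proof}

\begin{corollary}[Regimes]\label{cor:regimes}
Let $0<p<1$ and $\lambda:=n^2p$, and let $c>0$ be a constant.
\begin{enumerate}
\item If $p=o(n^{-3/2})$, then $\E[T]\sim n\ln n+n(e^\lambda-1)/\lambda$. For arbitrary $p$, we have $\E[T]=\Theta(n\ln n)$ if and only if $\lambda\le\ln\ln n+\ln\ln\ln n+O(1)$.
\item If $p=c\ln n/n^2$, then $\E[T]\sim n^{1+c}/(c\ln n)$.
\item If $p=\omega(\ln n/n^2)$ and $p=o(1/n)$, then $\ln\E[T]\sim n^2p$.
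\item If $p=c/n$, then $\E[T]=\Theta(e^{nI(c)})$, where $I(c)=\int_0^1\ln\big(1+\frac{e^{cx}-1}{x}\big)\,dx>\ln(1+c)$.
\item If $p=\omega(1/n)$, then $\E[T]\sim\Pi_n$ and $\ln\E[T]\sim\frac{n^2}2\ln\frac1r$. For fixed $p$,
\begin{equation}\label{eq:long}
\E[T]\sim\frac{n^n}{n!}\,r^{-n(n+1)/2}\prod_{k\ge1}(1-r^k).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
\emph{Parts 1--3.} If $np\to0$, then $r^{-k}-1=kp\,(1+O(np))$ uniformly in $k\le n$. Hence $\ln\Pi_n=\lambda+O(\lambda np)$ and $1-r^n\sim\lambda/n$. Part 3 now follows from Proposition~\ref{prop:bounds}.

If $p=o(n^{-3/2})$, then $\lambda np=o(\min\{1,\lambda\})$, so $\Pi_n-1\sim e^\lambda-1$. Theorem~\ref{thm:asym} gives the formula in part 1, and part 2 is a special case.
The function $(e^\lambda-1)/\lambda$ is increasing, and at $\lambda=\ln\ln n+\ln\ln\ln n+s$ with $s$ fixed it is asymptotic to $e^s\ln n$. This proves the threshold in the range $\lambda\le n^{1/4}$. For larger $\lambda$, the bound $\E[T]\ge(1+np)^n$ is superpolynomial.

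\emph{Part 4.} The function $g(x,c):=\ln(1+(e^{cx}-1)/x)$ extends smoothly to $x=0$. We have $\ln f_k=g(k/n,c_n)$, where $c_n:=-n\ln r=c+O(1/n)$.
Comparing the Riemann sum with its integral gives $\ln\Pi_n=nI(c)+O(1)$. Since $1-r^n\to1-e^{-c}$, Theorem~\ref{thm:asym} gives the estimate. The inequality for $I(c)$ follows from $e^{cx}-1>cx$.

\emph{Part 5.} Here $r^n\to0$ and $\Pi_n\ge(1+np)^n$, so $\E[T]\sim\Pi_n$. Rearranging each $f_k$ gives
\[
\Pi_n=\frac{n^n}{n!}\,r^{-n(n+1)/2}\prod_{k=1}^n\Big(1-r^k\Big(1-\frac kn\Big)\Big).
\]
The $k$th factor of the last product lies in $[k/n,1]$, and $n^n/n!\le e^n$. So $\ln\Pi_n=\frac{n(n+1)}2\ln\frac1r+O(n)$, and the error is negligible because $n\ln\frac1r\ge np\to\infty$.
For fixed $p$, the $k$th factor lies in $[1-r^k,1]$ and tends to $1-r^k$. Dominated convergence for the sum of logarithms gives~\eqref{eq:long}.
\end{proof}

We end by noting that the counting argument also gives the limit law. For fixed $p$ this is Long's theorem~\cite{Long}; the proof below covers the whole range above the classical order.

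\begin{proposition}[Limit law]
If $p=p(n)\in(0,1)$ is such that $\E[T]/(n\ln n)\to\infty$, then $T/\E[T]$ converges in distribution to an exponential variable with mean $1$.
\end{proposition}
\begin{proof}
Fix $u>0$, and put $z:=e^{-u/\E[T]}$, $s:=1/z-1$ and $G:=\E[z^T]$.
Repeat the proof of Theorem~\ref{thm:exact} with round $t$ weighted by $z^t$. Then $N_0=(1-G)/(1-z)$, and the numbers $N_k/G$ satisfy~\eqref{eq:rec} with $zr^k$ in place of $r^k$.
Hence $1/G=1+(1-z)F$, where $F$ is the sum~\eqref{eq:exact} with every $r^j$ replaced by $zr^j$.

This replacement turns $f_j$ into $f_j+s\frac njr^{-j}$, which is at most $(1+sn/j)f_j$ since $f_j\ge r^{-j}$. It also multiplies $r^{-k}$ by $1+s\le1+sn/k$.
So $\E[T]\le F\le e^{snH_n}\E[T]$, and $snH_n\to0$ by hypothesis.
Therefore $G\to1/(1+u)$ for every $u>0$, and the continuity theorem for Laplace transforms completes the proof.
\end{proof}

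\end{document}
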